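\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Qat}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SFM}{\mathrm{SFM}}
\newcommand{\ah}{\hat{\alpha}}
\newcommand{\au}{\underline{\alpha}}

\begin{document}

\title{A Short Proof for Two-stage and Multi-stage Successive Omniscience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In successive omniscience (SO), subsets of a user set $V$ attain local omniscience before all users attain global omniscience. Ding, Sadeghi and Rakotoarivelo showed that the minimum sum-rate can be reached in at most $|V|-1$ stages that follow the principal sequence of partitions, and that the subsets and rates can be computed in $O(|V|\cdot\SFM(|V|))$ time. Here $\SFM$ is the running time of a submodular function minimization algorithm that has a parametric extension. We give a short proof of this result and of its two-stage counterpart. One argument covers real rates and, when the entropy function is integer-valued, integer rates. It keeps a single vector and only ever increases it: when groups of users merge, one user in each group raises its rate as far as the constraints allow. The only results we import are the standard rate region and, for the running time, parametric submodular function minimization.
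\end{abstract}

\section{Introduction}

In the communication for omniscience (CO) problem \cite{CN04}, each user in a finite set $V$ observes one component of a random source, and the users broadcast until all of them know the whole source. Successive omniscience (SO) \cite{Chan16,DKS15} lets a subset of the users learn each other's observations first. The subset is called \emph{complimentary} if this does not increase the minimum sum-rate for $V$.

Complimentary subsets were characterized in \cite{Chan16}, and a search based on a lower bound on the minimum sum-rate was given in \cite{DKS17}. Rates for a prescribed chain of subsets were studied in \cite{HS17}. For real rates, Tyagi and Watanabe \cite{TW17} gave an interactive protocol in which groups merge as they attain local omniscience. It discovers the groups by running decoders during the transmissions.

Ding, Sadeghi and Rakotoarivelo \cite{PartII} showed that the whole schedule can be computed beforehand in $O(|V|\cdot\SFM(|V|))$ time, for real and for integer rates. They read the rates off the parametric (PAR) algorithm of \cite{PartI}, which returns a vector for each estimate $\alpha$ of the minimum sum-rate. This vector is not monotone in $\alpha$, whereas a transmission cannot be taken back. Their proof therefore redistributes the rates within super-users. For integer rates it uses a separate algorithm, which reorders the users and runs PAR again. The argument also relies on the partition formula for the minimum sum-rate, the base polyhedron of the Dilworth truncation and the properties of PAR proved in \cite{PartI}.

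\subsection{Contributions}

We prove the multi-stage result \cite[Corollaries V.2 and V.5]{PartII} in Theorem~\ref{thm:multi} and the two-stage result \cite[Lemmas III.6 and IV.1]{PartII} in Theorem~\ref{thm:two}, with simpler algorithms in place of PAR. The assumptions are those of \cite{PartI,PartII}: the entropy is integer-valued when the rates must be integers, and $\SFM$ refers to an algorithm with a parametric extension. Two side assertions of \cite{PartII} need correction; see Remarks~\ref{rem:tie} and~\ref{rem:cases}.

The main observation is that the constraints attached to $\alpha$ only loosen as $\alpha$ grows. A vector built for one stage can therefore be kept and increased at the next, so the rates are monotone by construction, and integral when the data are. A single inequality (Lemma~\ref{lem:absorb}) shows that it suffices to raise one user in each merging group. Given the subsets, the rates for all stages then cost at most $2|V|-2$ ordinary minimizations, in either model. The same inequality yields the structure of the partitions and the criterion of \cite{Chan16}. We use no lemma of \cite{PartI,PartII}, and we do not use the partition formula.

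Several ingredients are known, and we reprove them in the form we need. Greedy saturation and the uncrossing of tight sets are standard \cite{Fuj05}. The principal sequence of partitions (PSP) is due to Narayanan \cite{Nar91}, and the description of its blocks as maximal subsets appears in \cite{InfoClust}. Computing the PSP one user at a time along a monotone vector is the idea of Kolmogorov \cite{Kol10} for graphs; see \cite{CAZ17,PartI} for submodular functions. The monotone vector in our Appendix follows the rate slopes of \cite{TW17}. Our contribution is the common proof for both models, in particular Algorithm~\ref{alg:multi} and its analysis.

\subsection{Organization}

Section~\ref{sec:model} gives the model. Section~\ref{sec:comp} develops tight sets and characterizes the complimentary subsets. Sections~\ref{sec:two} and~\ref{sec:multi} treat two-stage and multi-stage SO. The Appendix proves the time bound for the PSP.

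\section{System Model}
\label{sec:model}

Let $V=\{1,\dots,n\}$ with $n>1$. User $i$ observes $\mathsf{Z}_i$, and $H(X)$ is the entropy of $(\mathsf{Z}_i\colon i\in X)$. We use only that $H$ is nondecreasing and submodular with $H(\emptyset)=0$. Rates lie in $\K$. In the \emph{asymptotic model}, $\K=\Real$. In the \emph{non-asymptotic model}, $\K=\Z$ and $H$ is integer-valued. Unless stated otherwise, every statement applies to both models, and all rates and all values of $\alpha$ lie in $\K$.

We write $r(S)=\sum_{i\in S}r_i$, $r_X$ for the restriction of $r$ to $X$, and $S+i$, $S-i$ for $S\cup\{i\}$, $S\setminus\{i\}$. A vector $r_X$ attains \emph{local omniscience} in $X$ if it lies in the region $\Reg(X)$ given by \cite{CN04}
\begin{equation}\label{eq:region}
 r(X\setminus S)\ge H(X)-H(S),\qquad \emptyset\ne S\subseteq X.
\end{equation}
This region is closed under increasing the rates. For $|X|>1$ its members are nonnegative (take $S=X-i$). We then let $R(X)$ be the minimum of $r(X)$ over $\Reg(X)$ and call the minimizers \emph{optimal for $X$}. For a singleton, \eqref{eq:region} imposes no condition, and we put $R(X)=-\infty$.

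\subsection{Successive Omniscience}

A set $X\subseteq V$ with $|X|>1$ is \emph{complimentary} if $s\le r_X$ for some $s$ optimal for $X$ and some $r$ optimal for $V$. Inequalities between vectors are coordinatewise.

A \emph{$K$-stage SO} consists of complimentary sets $X_1,\dots,X_K=V$ and cumulative rate vectors
\[
 0=r^{(0)}\le r^{(1)}\le\dots\le r^{(K)}
\]
such that $r^{(k)}=r^{(k-1)}$ outside $X_k$, $r^{(k)}_{X_k}\in\Reg(X_k)$, and $r^{(K)}$ is optimal for $V$. If $X_1\subsetneq\dots\subsetneq X_K$, then $r^{(k)}$ vanishes outside $X_k$, and all the achievability conditions of \cite[Proposition V.1]{PartII} hold.

As in \cite{PartII}, for nonempty $X$ put
\begin{align*}
 f_\alpha(X)&=\alpha-H(V)+H(X),\\
 \ah(X)&=H(V)-H(X)+R(X),
\end{align*}
and let $f_\alpha[\Qat]=\sum_{C\in\Qat}f_\alpha(C)$ for a partition $\Qat$. Note that $\ah(V)=R(V)$, and that $f_{\ah(X)}(X)=R(X)$ when $|X|>1$.

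\subsection{Parametric Minimization}
\label{sec:sfm}

An \emph{SFM call} finds the largest minimizer of a submodular function $g$ on an $m$-element set, in time $\SFM(m)$. As in \cite{PartI}, we use an algorithm with a parametric extension. Precisely, each of the following tasks takes $O(\SFM(m))$ time in total.
\begin{enumerate}[(P1)]
\item Given real vectors $x^1\le\dots\le x^\ell$ with $\ell\le m$, find a minimizer of $g(S)-x^j(S)$ for every $j$.
\item Given a vector $w$ with positive entries, find the largest minimizer of $g(S)-t\,w(S)$ for every real $t$.
\end{enumerate}
Fleischer and Iwata \cite{FI03} prove both for their push-relabel algorithm.\footnote{(P1) is minimization along a strong map sequence. (P2) is the computation of the lexicographically optimal base $y$ of $g-g(\emptyset)$ with weights $w$; the required sets are $\{i\colon y_i\le tw_i\}$ \cite{Fuj80}.} We assume, as holds for their bound, that $\SFM(m)/m^2$ is nondecreasing. Tasks (P1) and (P2) are used only in the Appendix.

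\section{Complimentary Subset}
\label{sec:comp}

\subsection{Tight Sets}

Fix $\alpha$ and a nonempty $W\subseteq V$. A vector $r$ on $W$, possibly with negative entries, is \emph{$\alpha$-feasible} if $r(S)\le f_\alpha(S)$ for all nonempty $S\subseteq W$. It then remains feasible for every larger $\alpha$. A nonempty set $S$ is \emph{tight} if $r(S)=f_\alpha(S)$. A feasible vector is \emph{saturated} if its tight sets cover $W$.

Subtracting \eqref{eq:region} from $r(X)$ shows that, when $r(X)=f_\alpha(X)$,
\begin{equation}\label{eq:dual}
 r_X\in\Reg(X)\iff r_X\text{ is $\alpha$-feasible}.
\end{equation}
So a feasible vector attains local omniscience in each of its tight sets. Moreover, $\Reg(X)$ has a member with sum $f_\alpha(X)$ exactly when $R(X)\le f_\alpha(X)$. Hence
\begin{equation}\label{eq:level}
 \ah(X)\le\alpha\iff
 \begin{array}{l}X\text{ is tight for some}\\ \text{$\alpha$-feasible vector on }X.\end{array}
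\end{equation}

To \emph{raise} user $i$ in a feasible vector $r$ is to add
\[
 \min\{f_\alpha(S)-r(S)\colon i\in S\subseteq W\}
\]
to $r_i$. This takes one SFM call. It keeps $r$ feasible and in $\K^W$, keeps all tight sets tight, and puts $i$ in a tight set.

A feasible vector on a subset of $W$, possibly the empty one, stays feasible if we give the remaining users the rate $\min\{0,\alpha-H(V)\}$, because $H$ is nonnegative and nondecreasing. Raising every user once then gives a saturated vector on $W$. We call this \emph{completing} the vector.

\begin{lemma}\label{lem:absorb}
Let $r$ be $\alpha$-feasible on $W$ and let $S$ be tight. If $B\subseteq W$ meets $S$ and $r_B\in\Reg(B)$, then $S\cup B$ is tight.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:region} and submodularity,
\begin{align*}
 r(S\cup B)&=r(S)+r(B\setminus S)\\
 &\ge f_\alpha(S)+H(B)-H(B\cap S)\ge f_\alpha(S\cup B).
\end{align*}
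Feasibility gives the reverse inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:blocks}
The maximal sets $X\subseteq W$ with $\ah(X)\le\alpha$ form a partition $\Pat_\alpha(W)$ of $W$. It is the coarsest minimizer of $f_\alpha[\Qat]$ over the partitions of $W$. For every saturated vector on $W$, its blocks are the maximal tight sets, and the minimizers are the partitions into tight sets.
\end{lemma}
\begin{IEEEproof}
Let $r$ be saturated. By \eqref{eq:dual} and Lemma~\ref{lem:absorb}, two tight sets that meet have a tight union. So the maximal tight sets form a partition $\Pat$. Every partition $\Qat$ has $f_\alpha[\Qat]\ge r(W)$, with equality exactly when all its blocks are tight. Thus $\Pat$ is a minimizer and every minimizer refines it. In particular, $\Pat$ does not depend on $r$.

By \eqref{eq:level}, each block $C$ of $\Pat$ has $\ah(C)\le\alpha$. Conversely, if $\ah(X)\le\alpha$, complete the vector given by \eqref{eq:level}. The set $X$ stays tight, so it lies in a block of $\Pat$.
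\end{IEEEproof}

By \eqref{eq:level} and Lemma~\ref{lem:blocks}, a tight set of \emph{any} $\alpha$-feasible vector on $W$ lies in a block of $\Pat_\alpha(W)$. We also recover the criterion of \cite{Chan16}, quoted as \cite[Theorem III.1]{PartII}.

\begin{corollary}\label{cor:criterion}
A set $X$ with $|X|>1$ is complimentary if and only if $\ah(X)\le R(V)$.
\end{corollary}
\begin{IEEEproof}
If $s\le r_X$ are as in the definition, then $R(V)=r(X)+r(V\setminus X)\ge R(X)+H(V)-H(X)$. Conversely, let $\ah(X)\le R(V)$. By \eqref{eq:dual}, a vector optimal for $X$ is $\ah(X)$-feasible, hence $R(V)$-feasible. Complete it on $V$ at $\alpha=R(V)$. Since $\Pat_{R(V)}(V)=\{V\}$, the set $V$ is tight, and the completed vector is optimal for $V$ by \eqref{eq:dual}.
\end{IEEEproof}

\subsection{The Principal Sequence of Partitions}

Being the coarsest minimizer, $\Pat_\alpha(W)$ does not depend on the model. Apply Lemma~\ref{lem:blocks} with $\K=\Real$. As $\alpha$ grows, $\Pat_\alpha(W)$ coarsens from the singletons to $\{W\}$. It has fewer than $|W|$ breakpoints and is constant on the intervals $[a,b)$ between them. This is the PSP of $W$.\footnote{The finest minimizer is used in \cite{PartII}. Strictly between breakpoints, all minimizers have the same slope in $\alpha$, hence the same number of blocks, and so they coincide. In the notation of \cite{PartII}, $\Pat_\alpha(V)=\Pat^{(j-1)}$ for $\alpha\in[\alpha^{(j)},\alpha^{(j-1)})$.} It can be built by inserting one user at a time.

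\begin{lemma}\label{lem:insert}
Let $r$ be saturated on $W$ at $\alpha$, let $i\notin W$, and let $A$ be the largest minimizer of $H(S+i)-r(S)$ over $S\subseteq W$. Then $\Pat_\alpha(W+i)$ consists of $A+i$ and the blocks of $\Pat_\alpha(W)$ disjoint from $A$.
\end{lemma}
\begin{IEEEproof}
Setting $r_i=f_\alpha(A+i)-r(A)$ gives a saturated vector on $W+i$. Its largest tight set containing $i$ is $A+i$, and its tight sets avoiding $i$ are the old ones. Apply Lemma~\ref{lem:blocks}.
\end{IEEEproof}

Performing each insertion for all $\alpha$ at once gives the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:psp}
The PSP of $W$, with its breakpoints, can be computed in $O(|W|\cdot\SFM(|W|))$ time.
\end{lemma}

\section{Two-stage Successive Omniscience}
\label{sec:two}

One complimentary subset can be found without knowing $R(V)$. Following \cite{DKS17,PartII}, let $\au$ be the least element of $\K$ that is at least
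\[
 \alpha_0=\sum_{i\in V}\frac{H(V)-H(\{i\})}{n-1}.
\]

\begin{theorem}\label{thm:two}
In either model, $\au\le R(V)$, and the following hold.
\begin{enumerate}[(a)]
\item If $\alpha\le R(V)$ and $\Qat$ minimizes $f_\alpha[\cdot]$ over the partitions of some $W\subseteq V$, every nonsingleton block of $\Qat$ is complimentary.
\item A complimentary proper subset exists if and only if some $X\subsetneq V$ with $|X|>1$ has $\ah(X)\le\au$.
\item At most $2n-3$ SFM calls find such an $X$ or show that there is none. An optimal vector for $X$, or for $V$ if there is none, takes a further $O(n\cdot\SFM(n))$ time.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have
\begin{equation}\label{eq:lb}
 \sum_{i\in V}f_\alpha(\{i\})-f_\alpha(V)=(n-1)(\alpha-\alpha_0).
\end{equation}
Since $\{V\}$ is a minimizer at $\alpha=R(V)$, this gives $\au\le R(V)$.

(a) The blocks are tight for a saturated vector by Lemma~\ref{lem:blocks}. Apply \eqref{eq:level} and Corollary~\ref{cor:criterion}.

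(b) Such an $X$ is complimentary by Corollary~\ref{cor:criterion}. If there is none, $\Pat_{\au}(V)$ is either $\{V\}$ or the partition into singletons. By \eqref{eq:lb}, the latter is not the coarsest minimizer. So $R(V)=\au$, and Corollary~\ref{cor:criterion} shows that no proper subset is complimentary.

(c) For $n=2$ there is nothing to search. Otherwise, start from $\{1\}$ and insert users $2,\dots,n-1$ at $\alpha=\au$ by Lemma~\ref{lem:insert}. Stop if a nonsingleton block appears. If none does, all singletons in $V-n$ are tight, so the vector is saturated on every $V-n-j$ with $j<n$. Inserting $n$ into each of these sets gives $\Pat_{\au}(V-j)$. Every proper subset of $V$ lies in some $V-j$ with $j\le n$, so a nonsingleton block appears exactly when an $X$ as in (b) exists. Any such block can serve as $X$.

Finally, let $X$ be the block found, or $V$ if there is none. Lemma~\ref{lem:psp} gives $\ah(X)$ as the least $\alpha\in\K$ with $\Pat_\alpha(X)=\{X\}$. Completing the empty vector on $X$ at this $\alpha$ makes $X$ tight, and so gives an optimal vector.
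\end{IEEEproof}

\begin{remark}\label{rem:tie}
The last assertion of \cite[Lemma IV.1]{PartII} infers that no complimentary subset exists when the \emph{finest} minimizers consist of singletons. This can fail at a tie. For three independent uniform bits, $\au=R(V)=3$ and all partitions are minimizers, yet every pair is complimentary (see also \cite[Example E.1]{DKS17}). The search in (c) handles ties.
\end{remark}

\section{Multi-stage Successive Omniscience}
\label{sec:multi}

A \emph{schedule} consists of values $\alpha_1\le\dots\le\alpha_K=R(V)$ in $\K$ and distinct nonsingleton sets $X_k\in\Pat_{\alpha_k}(V)$. Necessarily $X_K=V$. Schedules can be read off the PSP, and Algorithm~\ref{alg:multi} assigns rates to any of them. It keeps a working vector $x$ on $V$ and the partition $\B$ of $V$ into the groups formed so far.

\begin{algorithm}[t]
\small
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
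\Input{a schedule $(X_k,\alpha_k)$, $k=1,\dots,K$}
\Output{cumulative rates $r^{(1)},\dots,r^{(K)}$}
$x_i\leftarrow\min\{0,\alpha_1-H(V)\}$ for all $i\in V$\;
$\B\leftarrow\{\{i\}\colon i\in V\}$ and $r^{(0)}\leftarrow0$\;
\For{$k=1$ \KwTo $K$}{
 for each $B\in\B$ with $B\subseteq X_k$ in turn, raise any one user of $B$ in $x$ at $\alpha=\alpha_k$\;
 replace these groups by $X_k$ in $\B$\;
 $r^{(k)}\leftarrow x$ on $X_k$, and $r^{(k)}\leftarrow r^{(k-1)}$ elsewhere\;
}
\caption{Multi-stage SO for Both Models}
\label{alg:multi}
\end{algorithm}

\begin{theorem}\label{thm:multi}
In either model, every schedule has $K\le n-1$, and Algorithm~\ref{alg:multi} turns it into a $K$-stage SO with
\[
 r^{(k)}(X_k)=f_{\alpha_k}(X_k),\qquad k=1,\dots,K,
\]
using at most $2n-2$ SFM calls. If $\alpha_k$ is the least $\alpha\in\K$ with $X_k\in\Pat_\alpha(V)$, then $r^{(k)}_{X_k}$ is optimal for $X_k$. The total time, including the computation of the PSP, is $O(n\cdot\SFM(n))$, with $\SFM$ as in Section~\ref{sec:sfm}.
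\end{theorem}
\begin{IEEEproof}
Each $X_k$ is complimentary because $\ah(X_k)\le\alpha_k\le R(V)$. We show by induction that, at the start of stage $k$,
\begin{enumerate}[(i)]
\item $x$ is $\alpha_k$-feasible,
\item $\B$ refines $\Pat_{\alpha_k}(V)$, and
\item $x_B\in\Reg(B)$ for all $B\in\B$.
\end{enumerate}
These hold for $k=1$. They survive both raising a user and increasing $\alpha$. It remains to check (iii) for the new group $X_k$.

By (ii), $X_k$ is a union of groups. Raising a user of such a group $B$ puts that user in a tight set. By (iii) and Lemma~\ref{lem:absorb}, all of $B$ then lies in a tight set. This set lies in a block of $\Pat_{\alpha_k}(V)$, which must be $X_k$. After the raises, $x_{X_k}$ is therefore saturated on $X_k$. Since $\ah(X_k)\le\alpha_k$, Lemma~\ref{lem:blocks} with $W=X_k$ shows that $X_k$ itself is tight. Thus
\[
 x(X_k)=f_{\alpha_k}(X_k)\quad\text{and}\quad x_{X_k}\in\Reg(X_k)
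\]
by \eqref{eq:dual}. This completes the induction.

For $i\in X_k$, the old rate $r^{(k-1)}_i$ is either $0$ or an earlier value of $x_i$. Members of $\Reg(X_k)$ are nonnegative and $x$ never decreases, so $r^{(k)}\ge r^{(k-1)}$. The last vector has sum $f_{R(V)}(V)=R(V)$, so it is optimal for $V$.

The set $X_k$ is maximal subject to $\ah(\cdot)\le\alpha_k$, hence also subject to $\ah(\cdot)\le\ah(X_k)$. The least $\alpha\in\K$ at which it is a block is therefore $\ah(X_k)$. For that value of $\alpha_k$, the sum-rate on $X_k$ is $R(X_k)$.

Stage $k$ merges $m_k\ge2$ groups, since $X_k$ is new and not a singleton, and it makes $m_k$ calls. As $\sum_k(m_k-1)=n-1$, we get $K\le n-1$ and $\sum_km_k\le2n-2$. Lemma~\ref{lem:psp} gives the total time.
\end{IEEEproof}

\begin{remark}\label{rem:cases}
Two choices of schedule give the results of \cite{PartII}.
\begin{enumerate}[(a)]
\item Take every nonsingleton block of the partitions $\Pat_\alpha(V)$, $\alpha\in\K$, at its first appearance. Blocks with the same $\alpha$ are disjoint, so their stages can run together. For $\K=\Real$ this gives \cite[Corollary V.2]{PartII}: one stage for each breakpoint, with optimal local rates in every nonsingleton block. For $\K=\Z$ it gives the integer analogue.\footnote{The union of the nonsingleton blocks is nondecreasing from stage to stage. It need not increase strictly, contrary to the display in \cite[Corollary V.2]{PartII}. If $\mathsf Z_1=\mathsf Z_2$ and $\mathsf Z_3=\mathsf Z_4$ are two independent uniform bits, the union is $V$ at both stages.}
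\item Take a chain of blocks $X_1\subsetneq\dots\subsetneq X_K=V$, with any values $\alpha_k$ that form a schedule. This gives the nested SO of \cite{PartII} in both models. For $\K=\Z$ it covers every chain and integer sequence allowed in \cite[Corollary V.5]{PartII}.
\end{enumerate}
\end{remark}

\begin{example}
In the running example of \cite{PartII}, users $1,\dots,5$ hold the independent uniform bits indexed by $bcdhi$, $efhi$, $bcej$, $abcdfgij$ and $abcfij$. The blocks $\{4,5\}$, $\{1,4,5\}$ and $V$ first appear at $\alpha=4$, $6$ and $6.5$.

Raising users $4,5$ at $\alpha=4$ gives $r^{(1)}=(0,0,0,2,0)$. Raising users $4,1$ at $\alpha=6$ gives $r^{(2)}=(1,0,0,4,0)$. In the last stage we raise users $4,2,3$. At $\alpha=6.5$ this gives $(1,0.5,0.5,4.5,0)$, which is optimal in the asymptotic model. At $\alpha=7$ it gives $(1,1,0,5,0)$, which is optimal in the non-asymptotic model.
\end{example}

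\section{Conclusion}

The rates for multi-stage SO follow from two facts. A feasible vector stays feasible as $\alpha$ grows, and a tight set absorbs any group that it meets and that has attained local omniscience. Neither fact distinguishes real from integer rates. Parametric minimization is needed only to compute the PSP within the stated time. We do not know whether $O(|V|)$ calls to an arbitrary SFM algorithm suffice for that step.

\appendix[Proof of Lemma~\ref{lem:psp}]

We work with $\K=\Real$. It suffices to obtain the PSP of $W+i$ from that of $W$ in $O(\SFM(|W|))$ time. Let $a_1<\dots<a_\ell$ be the breakpoints for $W$, and put $a_0=-\infty$ and $a_{\ell+1}=\infty$.

\emph{A monotone saturated vector.} Define a continuous path $x^\alpha$ in $\Real^W$ as follows. For $\alpha<a_1$, let $x^\alpha_u=f_\alpha(\{u\})$. Afterwards, let $x^\alpha_u$ grow with slope $1/|C|$, where $C$ is the block of $u$ in $\Pat_\alpha(W)$. We claim that $x^\alpha$ is saturated at every $\alpha$.

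For $\alpha<a_1$, the blocks are singletons, so by Lemma~\ref{lem:blocks} the only saturated vector is $x^\alpha$. Saturation passes from an interval to its right endpoint by continuity. So suppose that $x^{a_j}$ is saturated, and let $\alpha$ grow in $[a_j,a_{j+1})$. For a subset $S$ of a block $C$, the sum $x^\alpha(S)$ has slope $|S|/|C|$, while $f_\alpha(S)$ has slope $1$. Hence the blocks stay tight and their subsets satisfy the constraints. Every other set has positive slack at $a_j$. At the first $\alpha<a_{j+1}$ where such a set had zero slack, $x^\alpha$ would be feasible and would have a tight set contained in no block. This is impossible, and the claim follows.

\emph{Inserting user $i$.} Put $g(S)=H(S+i)$ for $S\subseteq W$. By Lemma~\ref{lem:insert}, we need the largest minimizer of $g-x^\alpha$. Suppose that $S$ is a minimizer at $\alpha$ and $T$ is a minimizer at $\beta>\alpha$. Then
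\begin{align*}
 x^\beta(S\setminus T)&\le g(S\cup T)-g(T)\\
 &\le g(S)-g(S\cap T)\le x^\alpha(S\setminus T).
\end{align*}
Every coordinate of the path is strictly increasing, so $S\subseteq T$.

Use (P1) to find minimizers $S_1\subseteq\dots\subseteq S_\ell$ at $a_1,\dots,a_\ell$, and put $S_0=\emptyset$ and $S_{\ell+1}=W$. On $(a_j,a_{j+1})$, all minimizers lie between $S_j$ and $S_{j+1}$, and $x^\alpha=b+\alpha w$ for fixed vectors $b$ and $w$, with $w$ positive. So (P2), applied to
\[
 U\mapsto g(S_j\cup U)-b(U),\qquad U\subseteq S_{j+1}\setminus S_j,
\]
gives the largest minimizer throughout this interval. The sets $S_{j+1}\setminus S_j$ are disjoint, so these runs take $O(\SFM(|W|))$ time together.

Lemma~\ref{lem:insert} now gives $\Pat_\alpha(W+i)$ for all $\alpha$ other than the $a_j$. At $a_j$, the partition is the same as just to the right of $a_j$. Writing down the path and the partitions takes $O(|W|^2)$ further operations. \hfill\IEEEQED

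\begin{thebibliography}{99}

\bibitem{CN04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, pp.~3047--3061, 2004.

\bibitem{Chan16} C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, N.~Ding, T.~Liu, and A.~Sprintson, ``Successive omniscience,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3270--3289, 2016.

\bibitem{DKS15} N.~Ding, R.~A. Kennedy, and P.~Sadeghi, ``Iterative merging algorithm for cooperative data exchange,'' in \emph{Proc. Int. Symp. Network Coding}, 2015, pp.~41--45.

\bibitem{DKS17} N.~Ding, R.~A. Kennedy, and P.~Sadeghi, ``A practical approach for successive omniscience,'' arXiv:1701.06290, 2017.

\bibitem{HS17} A.~Heidarzadeh and A.~Sprintson, ``Successive local and successive global omniscience,'' arXiv:1702.01773, 2017.

\bibitem{TW17} H.~Tyagi and S.~Watanabe, ``Universal multiparty data exchange and secret key agreement,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017; arXiv:1605.01033.

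\bibitem{PartII} N.~Ding, P.~Sadeghi, and T.~Rakotoarivelo, ``Part II: A practical approach for successive omniscience,'' arXiv:1912.11814, 2019.

\bibitem{PartI} N.~Ding, P.~Sadeghi, and T.~Rakotoarivelo, ``Part I: Improving computational efficiency of communication for omniscience,'' arXiv:1912.11808, 2019.

\bibitem{Fuj05} S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd~ed. Amsterdam: Elsevier, 2005.

\bibitem{Nar91} H.~Narayanan, ``The principal lattice of partitions of a submodular function,'' \emph{Linear Algebra Appl.}, vol.~144, pp.~179--216, 1991.

\bibitem{InfoClust} C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, T.~Kaced, and T.~Liu, ``Info-clustering: A mathematical theory for data clustering,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~1, pp.~64--91, 2016.

\bibitem{Kol10} V.~Kolmogorov, ``A faster algorithm for computing the principal sequence of partitions of a graph,'' \emph{Algorithmica}, vol.~56, no.~4, pp.~394--412, 2010.

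\bibitem{CAZ17} C.~Chan, A.~Al-Bashabsheh, and Q.~Zhou, ``Info-clustering: An efficient algorithm by network information flow,'' arXiv:1702.00109, 2017.

\bibitem{FI03} L.~Fleischer and S.~Iwata, ``A push-relabel framework for submodular function minimization and applications to parametric optimization,'' \emph{Discrete Appl. Math.}, vol.~131, no.~2, pp.~311--322, 2003.

\bibitem{Fuj80} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, no.~2, pp.~186--196, 1980.

\end{thebibliography}

\end{document}
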